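# A short proof of consistency and sparsity for penalized Markov regime-switching vector auto-regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalized conditional likelihood estimator in Gaussian Markov regime-switching vector auto-regressive (MSVAR) models. Chavez-Martinez, Agarwal, Khalili and Ahmed (2023) derived its $\sqrt n$-consistency and sparsity from limit theorems for the score and the observed information. We give an elementary, self-contained proof. The log-likelihood becomes convex after adding a quadratic, so it is enough to bound it on a lattice, where Markov's inequality applies. We need no filter stability, central limit theorem or ergodic theorem, and we do not assume that the Fisher information is nonsingular.

*Keywords:* convexity, Hellinger affinity, hidden Markov models, variable selection.

## 1 Introduction

An MSVAR model describes a time series $Y_t\in\mathbb R^d$ whose auto-regressive dynamics are selected at each time by an unobserved Markov chain $S_t$. Such models are a standard tool in business cycle analysis (Krolzig, 1997). Each regime has its own coefficient and covariance matrices, so the parameters are numerous, and penalties are used to set some of them to zero.

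Monbet and Ailliot (2017) applied penalized MSVARs to temperature data. Maung (2021) studied growing dimensions under assumptions that include local concavity of the log-likelihood. In fixed dimension, the main result is Theorem 1 of Chavez-Martinez et al. (2023), hereafter CAKA: the penalized likelihood has a $\sqrt n$-consistent local maximizer, which recovers the zero parameters. Their proof combines the argument of Fan and Li (2001) with two theorems of Douc et al. (2004), a central limit theorem for the score and a locally uniform law of large numbers for the Hessian. Most of the work lies in those theorems, which rest on exponential forgetting of the conditional chain and on stationary approximations of both derivatives. The proof also needs the limiting information to be nonsingular, a separate problem studied for hidden Markov models by Douc (2005).

In this work, we replace all of this by two observations. First, the likelihood is a sum over regime paths, and sums preserve log-convexity. A crude Hessian bound for a single path therefore passes to the observed log-likelihood. Second, a block of $p+2$ observations, where $p$ is the AR-order, separates nearby parameters *whatever the filter is at the start of the block*. Hence the evolution of the filter never has to be analyzed. The analytic tools are Fatou's lemma and the inequalities of Markov and Hölder.

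The ingredients have precedents. The convexity is a form of the missing information principle (Louis, 1982), and Pollard (1991) is a standard source for using convexity to make pointwise bounds uniform. Bounding square roots of likelihood ratios is the method of Ibragimov and Has'minskii (1981). For models with a hidden chain, see Chigansky (2009), Pham et al. (2026), and Zhang et al. (2026), who use affinities of pairs of consecutive observations. Our two lemmas adapt identifiability arguments for mixtures (Yakowitz and Spragins, 1968; Chen, 1995; Ho and Nguyen, 2016). We handle the penalty as Fan and Li (2001) and CAKA do. Our contribution is to combine these ideas so that no limit theory is needed.

Section 2 sets out the model, Section 3 defines the estimator, and Section 4 concludes. The Supplement below gives the theorem and its complete proof in Sections A1 and A2. Section A3 compares our statement with that of CAKA.

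## 2 Sparse MSVAR models

Write $X_t=(Y_t,\dots,Y_{t-p+1})$. Given the past of both processes, the regime moves from $S_{t-1}=i$ to $S_t=j$ with probability $\alpha_{ij}$, where $i,j\in\{1,\dots,M\}$. Given this past and $S_t=m$, the vector $Y_t$ has the Gaussian density $\phi(\cdot\,;\mu_t^{(m)},\Sigma^{(m)})$, with

$$\mu_t^{(m)}=\nu^{(m)}+A_1^{(m)}y_{t-1}+\dots+A_p^{(m)}y_{t-p}.$$

The parameter $\theta\in\Theta\subset\mathbb R^K$ lists the first $M-1$ columns of $P=(\alpha_{ij})$, the intercepts, the AR coefficients, and the upper triangles of either the $\Sigma^{(m)}$ or their inverses $\Omega^{(m)}$. The proof covers both choices. The true value is $\theta^\star$.

**Conditional likelihood:** We index the sample as $Y_{1-p},\dots,Y_n$, so our $n$ is the $n-p$ of CAKA. Fix any state $s_0$, not necessarily the true initial one, and put

$$f_\theta(y_{1:n}\mid x_0,s_0)=\sum_{s_1,\dots,s_n}\ \prod_{t=1}^n\alpha_{s_{t-1}s_t}\,\phi\big(y_t;\mu_t^{(s_t)},\Sigma^{(s_t)}\big),\qquad l_n(\theta)=\log f_\theta(Y_{1:n}\mid X_0,s_0).\tag{1}$$

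**Sparsity:** Let $\mathcal E$ index the penalized coordinates, namely the AR coefficients and the off-diagonal covariance or precision entries. Let $\mathcal A^c=\{k\in\mathcal E:\theta_k^\star=0\}$, and let $\mathcal A$ index all other coordinates.

## 3 Maximum penalized likelihood estimation

For a penalty $r_\lambda$ and tuning parameters $\lambda_n$, the estimator is a local maximizer of

$$\mathcal L_n(\theta)=\frac1n\,l_n(\theta)-\sum_{k\in\mathcal E}r_{\lambda_n}(\theta_k).$$

The penalty and its tuning parameter may depend on $k$ without any change in the proof. Theorem 1 (Section A1) shows that there is a local maximizer within $O_P(n^{-1/2})$ of $\theta^\star$, and that any such maximizer vanishes on $\mathcal A^c$ with probability tending to one. We obtain both claims from the shape of the local log-likelihood ratio

$$g_n(u)=l_n(\theta^\star+u/\sqrt n)-l_n(\theta^\star).$$

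With high probability, $g_n$ lies below a downward parabola, which gives the rate. It is also convex up to a quadratic. The two facts together bound its gradient, which gives sparsity.

## 4 Conclusion

Consistency and sparsity in penalized MSVAR models follow from convexity and from the identifiability of one finite Gaussian mixture. The proof needs only second moments of the data. It does not give a limit distribution, which the theorem does not assert. We do not treat the separate result of CAKA on predictive densities.

---

# Supplement

## A1 Theoretical results

Assumption 0 lists the standing model conditions that we use from CAKA, and Assumptions 1–3 are their conditions on the penalty. Section A3 explains the correspondence.

**Assumption 0.** The process is stationary with $\mathbb E\|Y_t\|^2<\infty$. The point $\theta^\star$ is interior to $\Theta$, with positive transition probabilities and positive definite covariances. The $M$ true tuples $(\nu^{(m)},A_1^{(m)},\dots,A_p^{(m)},\Sigma^{(m)})$ are distinct.

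**Assumption 1.** The penalty $r_\lambda(x)$ is even, continuous, nondecreasing in $|x|$, and zero at $0$. It is $C^1$ for $x\neq0$, and $C^2$ when $|x|$ exceeds a fixed multiple of $\lambda$.

**Assumption 2.** We have $\lambda_n\to0$. For $k\in\mathcal A\cap\mathcal E$, we have $r'_{\lambda_n}(\theta_k^\star)=O(n^{-1/2})$, and $r''_{\lambda_n}=o(1)$ uniformly within $O(n^{-1/2})$ of $\theta_k^\star$.

**Assumption 3.** For every $C>0$, $\ \inf_{0<x\le C/\sqrt n}\sqrt n\,r'_{\lambda_n}(x)\to\infty$.

We use Assumption 2 only through the following consequence of Taylor's formula, which corresponds to display (15) in the supplement of CAKA. There is a constant $\kappa$ such that, uniformly on each bounded set of $u$,

$$n\sum_{k\in\mathcal A\cap\mathcal E}\big|r_{\lambda_n}(\theta_k^\star+u_k/\sqrt n)-r_{\lambda_n}(\theta_k^\star)\big|\le\kappa\|u\|+o(1).\tag{2}$$

Fix a closed cube $U\subset\Theta$ centered at $\theta^\star$ on which the covariances are positive definite and all $\alpha_{ij}\ge\underline\alpha>0$. The next proposition, proved in Section A2, is all we need to know about the likelihood.

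**Proposition 1.** *Under Assumption 0, for every $\varepsilon>0$ there are $B,c,\delta>0$ with the following property. For all large $n$, with probability at least $1-\varepsilon$, both of the following hold on the whole cube $U_n=[-\lfloor\delta\sqrt n\rfloor,\lfloor\delta\sqrt n\rfloor]^K$:*

*(a) $g_n(u)+B\|u\|^2$ is convex;*

*(b) $g_n(u)\le B-c\|u\|^2$.*

**Theorem 1** (CAKA). *Under Assumptions 0–3, for any $s_0$:*

*(i) there is an estimator $\hat\theta_n$ that is a local maximizer of $\mathcal L_n$ with probability tending to one and satisfies $\|\hat\theta_n-\theta^\star\|=O_P(n^{-1/2})$;*

*(ii) every estimator with these two properties satisfies $\mathbb P(\hat\theta_n^{\mathcal A^c}=0)\to1$. Moreover, for any $\sqrt n$-consistent estimator, with probability tending to one, either its coordinates in $\mathcal A^c$ all vanish or setting them to zero strictly increases $\mathcal L_n$.*

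*Proof.* Put $V_n(u)=n\{\mathcal L_n(\theta^\star+u/\sqrt n)-\mathcal L_n(\theta^\star)\}$. Fix $\varepsilon>0$ and work on the event of Proposition 1.

(i) The penalties on $\mathcal A^c$ are nonnegative and vanish at $\theta^\star$. By (b) and (2), on the sphere $\|u\|=C$,

$$V_n(u)\le B-cC^2+\kappa C+o(1).$$

For a large integer $C$ and all large $n$, this is less than $0=V_n(0)$. The maximum of $V_n$ over the ball $\|u\|\le C$ is then attained in its interior.

To define $\hat\theta_n$ without reference to $\varepsilon$, let $C_n$ be the least positive integer such that the ball of radius $C_n/\sqrt n$ about $\theta^\star$ lies in $U$ and $V_n<0$ on $\|u\|=C_n$. Take the lexicographically first maximizer of $\mathcal L_n$ in that ball. If there is no such integer, set $C_n=\infty$ and choose $\hat\theta_n$ arbitrarily. We have shown that $\mathbb P(C_n\le C)\ge1-\varepsilon$ for large $n$, which proves (i).

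(ii) Fix any $C>0$, take $n$ large, and put $F(u)=g_n(u)+B\|u\|^2$. On the ball of radius $C+1$, (b) gives $F\le H:=B+B(C+1)^2$. Since $F$ is convex and $F(0)=0$, we also have $F(u)\ge-F(-u)\ge-H$ there. For $\|u\|\le C$ and a coordinate vector $e_k$, convexity now yields

$$\pm\partial_kF(u)\le F(u\pm e_k)-F(u)\le2H.$$

Hence, for $\|u\|\le C$, $k\in\mathcal A^c$ and $u_k\ne0$,

$$\operatorname{sgn}(u_k)\,\partial_kV_n(u)\le2H+2BC-\sqrt n\,r'_{\lambda_n}(|u_k|/\sqrt n).$$

By Assumption 3, the right side is negative for large $n$, uniformly in such $u$. So throughout the ball, moving a nonzero coordinate in $\mathcal A^c$ toward zero strictly increases $V_n$. In particular, no local maximizer in the ball has such a coordinate.

A $\sqrt n$-consistent estimator satisfies $\sqrt n\|\hat\theta_n-\theta^\star\|\le C$ with probability at least $1-\varepsilon$, for suitable $C$ and large $n$. Since $\varepsilon$ is arbitrary, both claims follow. ∎

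SCAD and MCP satisfy the assumptions when $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Part (i) does not use Assumption 3, so it covers the LASSO with $\lambda_n=O(n^{-1/2})$. The argument is pathwise, so it also applies to random penalties for which (2) and Assumption 3 hold in probability. This includes the adaptive LASSO with a $\sqrt n$-consistent pilot estimator and exponent $\gamma$, when $\sqrt n\lambda_n\to0$ and $n^{(1+\gamma)/2}\lambda_n\to\infty$.

## A2 Likelihood details

### A2.1 A single block

**Lemma 1.** *If $\phi_1,\dots,\phi_N$ are distinct Gaussian densities on a Euclidean space and $Q_1,\dots,Q_N$ are polynomials with $\sum_iQ_i\phi_i\equiv0$, then every $Q_i$ is zero.*

*Proof.* Discard the zero polynomials and suppose that some remain. Write $\phi_i=\phi_i(0)e^{h_i}$, where the $h_i$ are distinct polynomials vanishing at $0$. Choose $z$ such that all $Q_i(z)\ne0$ and the numbers $h_i(z)$ are distinct. For $i\ne j$, the difference $h_i(\tau z)-h_j(\tau z)$ is then a nonconstant polynomial in $\tau$. So as $\tau\to\infty$, one exponent, say $h_1(\tau z)$, exceeds all the others by at least a positive multiple of $\tau$. Dividing the identity by $\phi_1(\tau z)$ gives $Q_1(\tau z)\to0$. This is impossible for a nonzero polynomial in $\tau$. ∎

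Let $L=p+2$. Given lags $x=(y_0,\dots,y_{1-p})$ and a law $\pi$ for $S_1$, the block $y=y_{1:L}$ has density

$$q_{\theta,\pi,x}=\sum_{s\in\{1,\dots,M\}^L}w_s\phi_s,\qquad w_s=\pi_{s_1}\prod_{t=2}^L\alpha_{s_{t-1}s_t},\qquad \phi_s(y)=\prod_{t=1}^L\phi\big(y_t;\mu_t^{(s_t)},\Sigma^{(s_t)}\big).$$

Each $\phi_s$ is a Gaussian density on $\mathbb R^{dL}$. Call $x$ *regular* if these $M^L$ densities are distinct at $\theta^\star$.

Lebesgue-almost every $x$ is regular. Indeed, suppose $\phi_s=\phi_{s'}$ and $s_t\ne s'_t$. The two conditional laws of $y_t$ given $y_{1:t-1}$ agree. So the two covariances agree, and $\mu_t^{(s_t)}-\mu_t^{(s'_t)}$ vanishes for all $y$ at this $x$. As the regimes are distinct, this difference is a nonzero affine function of $(x,y)$, which confines $x$ to a null set.

Let $\Pi$ be the set of probability vectors with all entries at least $\underline\alpha$.

**Lemma 2.** *For every compact set $D$ of regular points there are $c_0,\delta>0$ such that*

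$$\int\sqrt{q_{\theta,\pi,x}\,q_{\theta^\star,\pi',x}}\;dy\le e^{-c_0\|\theta-\theta^\star\|^2}\qquad\text{for all }x\in D,\ \ \pi,\pi'\in\Pi,\ \ \|\theta-\theta^\star\|_\infty\le\delta.$$

*Proof.* For any two densities, the Cauchy–Schwarz inequality gives $\int\sqrt{qq'}\le1-\|q-q'\|_1^2/8$. If the lemma fails, there are therefore $\theta_j\to\theta^\star$ with $\theta_j\ne\theta^\star$, $x_j\in D$ and $\pi_j,\pi_j'\in\Pi$ such that

$$\|q_{\theta_j,\pi_j,x_j}-q_{\theta^\star,\pi'_j,x_j}\|_1=o(\rho_j),\qquad\rho_j:=\|\theta_j-\theta^\star\|+\|\pi_j-\pi'_j\|.$$

Along a subsequence, $x_j\to x\in D$, $\pi_j\to\pi\in\Pi$, and $(\theta_j-\theta^\star,\pi_j-\pi'_j)/\rho_j\to(\dot\theta,\dot\pi)\ne0$. Let a dot denote the derivative at $(\theta^\star,\pi)$ in this direction, with $x$ fixed. Since $q$ is smooth, and linear in $\pi$, for every $y$ we have

$$\frac{q_{\theta_j,\pi_j,x_j}-q_{\theta^\star,\pi'_j,x_j}}{\rho_j}=\frac{q_{\theta_j,\pi_j,x_j}-q_{\theta^\star,\pi_j,x_j}}{\rho_j}+q_{\theta^\star,(\pi_j-\pi'_j)/\rho_j,x_j}\longrightarrow\dot q.$$

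Fatou's lemma and continuity give $\dot q\equiv0$. Now $\dot q=\sum_sw_sQ_s\phi_s$, where, with $\zeta_t=y_t-\mu_t^{(s_t)}$,

$$Q_s=\frac{\dot w_s}{w_s}+\sum_{t=1}^L\Big\{\zeta_t^{\mathsf T}\Omega^{(s_t)}\dot\mu_t^{(s_t)}-\tfrac12\zeta_t^{\mathsf T}\dot\Omega^{(s_t)}\zeta_t+\tfrac12\operatorname{tr}\big(\Sigma^{(s_t)}\dot\Omega^{(s_t)}\big)\Big\}.$$

Each $Q_s$ is a polynomial in $y$, so it is zero by Lemma 1.

Take any regime $m$ and a path with $s_L=m$. Only $\zeta_L$ depends on $y_L$. The quadratic and linear terms in $\zeta_L$ therefore give

$$\dot\Omega^{(m)}=0,\qquad\dot\nu^{(m)}+\sum_{l=1}^p\dot A_l^{(m)}y_{L-l}=0.$$

Since $L>p$, the vectors $y_{L-l}$ are free variables. Thus $\dot\nu^{(m)}$, the $\dot A_l^{(m)}$ and $\dot\Sigma^{(m)}$ vanish for every $m$. It follows that $\dot w_s=0$ for all $s$. Summing over $s_2,\dots,s_L$ gives $\dot\pi=0$. Summing over $s_3,\dots,s_L$ then gives $\pi_{s_1}\dot\alpha_{s_1s_2}=0$. Hence $(\dot\theta,\dot\pi)=0$, a contradiction. ∎

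### A2.2 Proof of Proposition 1

**Convexity.** The logarithm of the $t$-th factor in (1) is a polynomial of degree at most two in $(Y_t,X_{t-1})$, with coefficients smooth in $\theta\in U$. Its Hessian in $\theta$ therefore has norm at most $C_1(1+\|Y_t\|^2+\|X_{t-1}\|^2)$, for a constant $C_1$ that does not depend on the path. Put

$$B_n=\frac{C_1}{n}\sum_{t=1}^n\big(1+\|Y_t\|^2+\|X_{t-1}\|^2\big).$$

Its expectation is finite and does not depend on $n$. Evaluate (1) at $\theta=\theta^\star+u/\sqrt n\in U$ and multiply by $e^{B_n\|u\|^2}$. Every summand is then log-convex in $u$, and by Hölder's inequality so is the sum. Hence

$$g_n(u)+B_n\|u\|^2\ \text{ is convex.}\tag{3}$$

**A bound at one point.** The vector $X_0$ has a Lebesgue density, since its law is a mixture of nondegenerate Gaussians. We can thus choose a compact set $D$ of regular points with $\mathbb P(X_0\notin D)\le\varepsilon/6$. Take $c_0,\delta$ from Lemma 2, reducing $\delta$ so that $\theta^\star+[-\delta,\delta]^K\subset U$.

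Let $n\ge L$ and $J=\lfloor n/L\rfloor$. Let $N_n$ count the indices $0\le j<J$ with $X_{jL}\in D$. By stationarity and Markov's inequality for $J-N_n$, the event $G_n=\{N_n\ge J/2\}$ has probability at least $1-\varepsilon/3$. On this event, $N_n\ge n/(4L)$.

Fix $v\in U_n$ and put $\theta=\theta^\star+v/\sqrt n$. Factor $f_\theta$ into the successive conditional densities of $J$ blocks of length $L$ and of the remaining observations. The block following time $t$ has density $q_{\theta,\pi,x_t}$, where $\pi$ is the conditional law of $S_{t+1}$ given the observations so far. This law is an average of rows of $P$, so it lies in $\Pi$. The same holds for $f_{\theta^\star}$, with some $\pi'\in\Pi$. It follows that

$$\int\sqrt{f_\theta f_{\theta^\star}}\;e^{c_0\|v\|^2N_n/n}\,dy_{1:n}\le1.\tag{4}$$

To see this, integrate out the blocks from last to first. For a block with $x_t\in D$, Lemma 2 cancels that block's factor $e^{c_0\|v\|^2/n}$. Every other block, and the remainder, contributes at most $1$ by Cauchy–Schwarz.

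The true density of $Y_{1:n}$ given $X_0$ is an average over $i$ of $f_{\theta^\star}(\cdot\mid X_0,i)$. The initial state enters (1) only through the first transition probability, so this density is at most $f_{\theta^\star}(\cdot\mid X_0,s_0)/\underline\alpha$. With $c=c_0/(4L)$, inequality (4) gives

$$\mathbb E\big[\mathbf 1_{G_n}e^{g_n(v)/2}\big]\le\underline\alpha^{-1}e^{-c\|v\|^2}.\tag{5}$$

**From the lattice to the cube.** Let $W_n$ be the maximum of $g_n(v)+c\|v\|^2$ over $v\in U_n\cap\mathbb Z^K$. By (5),

$$\mathbb E\big[\mathbf 1_{G_n}e^{W_n/2}\big]\le\underline\alpha^{-1}\sum_{v\in\mathbb Z^K}e^{-c\|v\|^2/2}<\infty.$$

Markov's inequality gives $\beta>0$, independent of $n$, such that $G_n\cap\{W_n>\beta\}$ and $\{B_n>\beta\}$ each have probability at most $\varepsilon/3$. So with probability at least $1-\varepsilon$, both $W_n\le\beta$ and $B_n\le\beta$.

On this event, consider any unit lattice cell of $U_n$, with center $z$. By (3), the function

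$$u\mapsto g_n(u)+c\|u\|^2+\beta\|u-z\|^2$$

is convex. Its maximum over the cell is attained at a vertex, where it is at most $B:=\beta+\beta K/4$. This proves (b). Since $B\ge B_n$, (a) follows from (3). ∎

## A3 Complementary remarks on the statement

This section is not part of the proof. It checks that our formulation loses nothing from the result of CAKA.

**Positivity and moments.** CAKA work under the hypotheses of Douc et al. (2004). These include an interior true parameter, positive transition probabilities, and square-integrable gradients of the regime log-densities near $\theta^\star$. The gradient in the intercept is $\Omega^{(m)}(Y_t-\mu_t^{(m)})$. Comparing it at two nearby values of $A_1^{(m)}$ already gives $\mathbb E\|Y_t\|^2<\infty$.

**Distinct regimes.** This follows from the identifiability stated in Proposition 6.1(iii) of CAKA. Suppose regimes 1 and 2 coincide, and put $T=I+\eta\,e_1(e_1-e_2)^{\mathsf T}$ with $\eta\neq0$ small. The matrix $T$ fixes the all-ones vector and commutes with the diagonal matrix of regime densities. Let $\rho$ be the stationary row vector of $P$. The pairs of initial law and transition matrix $(\rho,P)$ and $(\rho T,T^{-1}PT)$ then give the same likelihood. The two transition matrices differ, because their stationary vectors do. Changing the initial law alters the likelihood by a bounded factor. So $l_n/n$ has the same limit at two different parameters, contrary to that proposition.

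**The estimator in (ii).** CAKA phrase (ii) for any $\sqrt n$-consistent estimator, and their proof uses that it maximizes the penalized likelihood. This is necessary, since adding $1/n$ to each coordinate of a sparse estimator preserves its rate and destroys its zeros. What they show for arbitrary estimators, in their Lemma 6.3, is the second claim of our (ii).

**The second derivative in Assumption 2.** CAKA print the condition $r''_{\lambda_n}=o(1)$ at $\theta_k^\star$ only, but their Taylor expansion uses it nearby. Our proof needs only the resulting bound (2). With no control near $\theta_k^\star$, part (i) would be false, as the following example shows.

Take $M=d=p=1$, true slope $a^\star=1/2$ and $\lambda_n=n^{-1/4}$. For $x>0$, let $r'_\lambda(x)=\lambda\psi\big((x-\tfrac12)/\lambda^4\big)$, where $\psi$ is smooth, nonnegative, zero near $0$, and one outside $[-1,1]$. The pointwise conditions all hold. At a $\sqrt n$-consistent local maximizer, the equations for the intercept and slope give

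$$(s_n^2/\hat\sigma^2)(\hat a_{\rm LS}-\hat a)=r'_{\lambda_n}(\hat a)\ge0,$$

where $\hat a_{\rm LS}$ is the least squares slope and $s_n^2$ is the sample variance of the lagged data. The left side is $O_P(n^{-1/2})$. With probability tending to one, this forces $|\hat a-\frac12|\le1/n$, and hence $\hat a_{\rm LS}\ge\frac12-1/n$. But the last event has limiting probability $1/2$, by asymptotic normality of least squares.
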